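\documentclass[11pt]{article}

\usepackage{times}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}
\tcbuselibrary{breakable}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtcolorbox{resultbox}{colback=black!5,colframe=black!10,boxrule=1pt,breakable}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\density}{\mathscr{D}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{\Large\textbf{A short proof of the generalized quantum Chernoff bound}}
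\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discrimination of finitely many sets of states on $n$ copies of a finite-dimensional quantum system, with fixed positive priors. Fang and Hayashi proved that the optimal error exponent is the smallest regularized Chernoff divergence between two of the sets, provided that the sets are convex, stable under tensor product, and pairwise nonorthogonal on one copy. We give a short proof of their theorem, including both one-sided bounds under their original assumptions. The new step turns any family of pairwise tests into one measurement by solving a linear system for its Kraus operators. Its analysis takes one algebraic identity and the Cauchy--Schwarz inequality. A single least-squares problem then bounds the error probability from above and from below. No result of quantum hypothesis testing or large deviation theory is assumed: beyond linear algebra and elementary inequalities, we use only the bilinear minimax theorem and Fekete's lemma.
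\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A statistician who must choose among several models makes fewer mistakes as the data accumulate. For two distributions and independent samples, Chernoff found the exact exponential rate of this improvement~\cite{Che52}. More hypotheses cause no further difficulty in the classical setting. One compares every pair, announces a hypothesis that wins all its comparisons, and applies the union bound. In quantum theory the pairwise tests need not be jointly measurable, so this procedure is unavailable. The proof in this paper rests on a substitute for it.

\paragraph{Quantum Chernoff bound for individual states.}
Suppose that a finite-dimensional system is in one of the states $\rho_1,\dots,\rho_r$, where $r\ge2$, with priors $\pi_1,\dots,\pi_r>0$. A positive operator-valued measure (POVM) $\{M_i\}_{i=1}^r$ gives the wrong answer with probability
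\begin{align}
P_e(\{M_i\},\{\rho_i\}):=\sum_{i=1}^r\pi_i\tr[\rho_i(I-M_i)].
\end{align}
For $n$ independent copies and $r=2$, the least error decays at the rate
\begin{align}\label{eq:C}
C(\rho_1\|\rho_2):=\max_{0\le\alpha\le1}-\log Q_\alpha(\rho_1\|\rho_2),
\qquad Q_\alpha(\rho_1\|\rho_2):=\tr[\rho_1^\alpha\rho_2^{1-\alpha}].
\end{align}
Achievability is due to Audenaert et al.~\cite{Aud07} and the converse to Nussbaum and Szko\l{}a~\cite{NS09}. For general $r$ the rate is $\min_{i\ne j}C(\rho_i\|\rho_j)$. Here the converse reduces to the binary case~\cite{NS11}, while achievability remained a conjecture until the work of Li~\cite{Li16}.

\paragraph{Quantum Chernoff bound for sets of states.}
Fang and Hayashi~\cite{FH25} let each hypothesis be a set $\sC_{i,n}$ of possibly correlated states of $n$ systems. One measurement must now serve all members of the sets, and the figure of merit becomes
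\begin{align}\label{eq:Pemin}
P_{e,\min}(\{\sC_{i,n}\}_{i=1}^r):=\inf_{\{M_i\}}\ \sup_{\forall i,\ \rho_i\in\sC_{i,n}}P_e(\{M_i\},\{\rho_i\}).
\end{align}
For convex sets that are stable under tensor product and pairwise nonorthogonal at $n=1$, they proved that
\begin{align}\label{eq:intro}
\lim_{n\to\infty}-\frac1n\log P_{e,\min}(\{\sC_{i,n}\}_{i=1}^r)=\min_{i\ne j}C^\infty(\sC_i\|\sC_j),
\end{align}
where $C^\infty$ is the regularized divergence of Definition~\ref{def:C}. Besides minimax arguments, their proof for two sets uses the Holevo--Helstrom formula, the trace inequality of~\cite{Aud07}, Lieb's concavity theorem, the Nussbaum--Szko\l{}a bound and the G\"artner--Ellis theorem. For more sets it invokes Li's one-shot bound. That bound grows with the number of distinct eigenvalues, so the spectra must first be discretized.

\paragraph{Dimension-free pairwise bounds.}
Two recent results for individual states remove the dependence on the spectra, as conjectured by Audenaert and Mosonyi~\cite{AM14}. Cheng and Liu~\cite[Theorem~3.1]{CL26} split the states into rank-one components, sort these by weight, measure them in sequence, and apply Gao's quantum union bound~\cite{Gao15,OV22}. Lee and Lami~\cite[Theorems~1 and~4]{LL26} obtain the optimal constant from the pretty good measurement. They pass to the square root of a block Gram matrix and prove, using integral representations, an inequality between the quantum Hellinger distance and the Bures $\chi^2$-divergence.

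Either result, combined with the minimax theorem and the converse in~\cite{FH25}, gives the shortest earlier route to Eq.~\eqref{eq:intro} that we know. The discretization disappears, and the work of achievability moves into the quantum union bound or the Hellinger--$\chi^2$ inequality. We need neither of these.

\paragraph{Summary of main results.}
All Hilbert spaces below are finite-dimensional.
\begin{itemize}
\item (\emph{Combining pairwise tests:}) Given operators with $T_{ij}+T_{ji}^\dagger=I$, we solve the linear system $K_i+\sum_{j\ne i}T_{ij}K_j=I$. Lemma~\ref{lem:combine} shows in a few lines that the solution yields a POVM with $I-M_i\le4\sum_{j\ne i}T_{ij}T_{ij}^\dagger$. The construction makes no reference to states, and its analysis needs no induction, matrix function or integral. This is the new ingredient.
\item (\emph{One-shot bounds:}) Choosing the best $T_{ij}$ is a least-squares problem. Every POVM supplies a feasible point of the same problem. One computation therefore gives both a converse for arbitrary sets and an achievability bound for convex sets (Theorem~\ref{thm:oneshot}).
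\item (\emph{Chernoff bound:}) Theorem~\ref{thm:main} recovers \cite[Theorems~5.1 and~6.1]{FH25} in full, for all $r\ge2$ at once. The lower bound on the exponent assumes only convexity. The upper bound assumes only stability and nonorthogonality.
\end{itemize}
The contribution is the proof. For individual states, the one-shot inequalities we pass through follow from~\cite{CL26,LL26}. Borrowed ideas are credited where they are used.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:H} solves the least-squares problem and compares its value with the Chernoff divergence. Section~\ref{sec:test} builds the measurement and derives the one-shot bounds. Section~\ref{sec:main} deduces the main theorem, and Section~\ref{sec:discussion} comments on the scope of the method.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\sL(\cH)$ for the linear operators and $\density(\cH)$ for the density operators on a finite-dimensional Hilbert space $\cH$. Sets of states are nonempty. The priors are fixed, with $\pi_{\min}:=\min_i\pi_i>0$. Logarithms are binary, $-\log0=\infty$, and $\rho^0$ is the projection onto the support of $\rho$.

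For a pair of states $\rho,\sigma$ we choose orthonormal eigenbases and write
\begin{align}
\rho=\sum_xa_x\proj{u_x},\qquad\sigma=\sum_yb_y\proj{v_y},\qquad c_{xy}:=\langle u_x|v_y\rangle.
\end{align}
With $\Omega:=\{(x,y):a_xb_yc_{xy}\ne0\}$, we have for all $\alpha\in[0,1]$
\begin{align}\label{eq:Q}
Q_\alpha(\rho\|\sigma)=\sum_{(x,y)\in\Omega}a_x^\alpha b_y^{1-\alpha}|c_{xy}|^2.
\end{align}
The states are \emph{nonorthogonal} if $\tr[\rho\sigma]>0$. This is equivalent to $\Omega\ne\emptyset$, and hence to $C(\rho\|\sigma)<\infty$.

\subsection{Minimax theorem}

Convexity enters once, through the following classical fact; see, e.g.,~\cite{Sio58}.

\begin{lemma}[Bilinear minimax theorem]\label{lem:minimax}
Let $X$ and $Y$ be nonempty convex subsets of finite-dimensional real vector spaces, with $X$ compact. If $f$ is a real function on the product of these spaces that is affine in each argument, then
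\begin{align}
\inf_{x\in X}\sup_{y\in Y}f(x,y)=\sup_{y\in Y}\inf_{x\in X}f(x,y).
\end{align}
\end{lemma}

\subsection{Quantum Chernoff divergence between sets}

\begin{definition}[Chernoff divergence between sets~\cite{FH25}]\label{def:C}
Let $\sC_i=\{\sC_{i,n}\}_{n\in\NN}$, $i=1,2$, be sequences of sets $\sC_{i,n}\subseteq\density(\cH^{\ox n})$. Put
\begin{align}
C(\sC_{1,n}\|\sC_{2,n})&:=\inf_{\rho\in\sC_{1,n},\,\sigma\in\sC_{2,n}}C(\rho\|\sigma),\\
\underline C^\infty(\sC_1\|\sC_2)&:=\liminf_{n\to\infty}\frac1nC(\sC_{1,n}\|\sC_{2,n}).
\end{align}
When the limit inferior is a limit, it is denoted by $C^\infty(\sC_1\|\sC_2)$.
\end{definition}

\section{Harmonic overlap between quantum states}\label{sec:H}

In this section we study the quantity that will control the error probability in both directions. It is one half of the equally weighted harmonic mean of Cheng and Liu~\cite[Definition~4.1]{CL26}.

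\begin{definition}[Harmonic overlap]
For states $\rho,\sigma$ and sets of states $\sC_1,\sC_2$ on $\cH$, let
\begin{align}\label{eq:H}
H(\rho\|\sigma):=\sum_{(x,y)\in\Omega}\frac{a_xb_y}{a_x+b_y}|c_{xy}|^2,
\qquad H(\sC_1\|\sC_2):=\sup_{\rho\in\sC_1,\,\sigma\in\sC_2}H(\rho\|\sigma).
\end{align}
\end{definition}

The next lemma shows in particular that $H$ does not depend on the choice of eigenbases. Its proof is the entrywise computation of Nussbaum and Szko\l{}a~\cite{NS09}, which becomes an equality when the test is replaced by an arbitrary operator. For related formulas see \cite[Appendix~C]{CL26} and \cite[Proposition~3]{LL26}.

\begin{resultbox}
\begin{lemma}[Least squares]\label{lem:ls}
For all $\rho,\sigma\in\density(\cH)$,
\begin{align}\label{eq:ls}
H(\rho\|\sigma)=\min_{T\in\sL(\cH)}\Big\{\tr[\rho\,TT^\dagger]+\tr[\sigma(I-T)^\dagger(I-T)]\Big\}.
\end{align}
\end{lemma}
\end{resultbox}

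\begin{proof}
The entries $t_{xy}:=\langle u_x|T|v_y\rangle$ range independently over the complex numbers, and the objective equals $\sum_{x,y}\big(a_x|t_{xy}|^2+b_y|c_{xy}-t_{xy}|^2\big)$. Terms with $a_x=b_y=0$ vanish. Every other term is smallest at $t_{xy}=b_yc_{xy}/(a_x+b_y)$, where it equals $a_xb_y|c_{xy}|^2/(a_x+b_y)$.
\end{proof}

Comparing $H$ with the Chernoff divergence is a scalar matter. Part~(iii) below is the standard change of measure from the proof of Cram\'er's theorem~\cite{DZ10}, written so that an optimizer at $\alpha=0$ or $\alpha=1$ needs no separate treatment.

\begin{resultbox}
\begin{lemma}[Connection with the Chernoff divergence]\label{lem:HC}
Let $\rho,\sigma\in\density(\cH)$ and $\rho',\sigma'\in\density(\cH')$.
\begin{enumerate}[(i)]
\item $H(\rho\|\sigma)\le2^{-C(\rho\|\sigma)}$.
\item $H(\rho\ox\rho'\|\sigma\ox\sigma')\ge H(\rho\|\sigma)\,H(\rho'\|\sigma')$.
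\item If $\rho,\sigma$ are nonorthogonal, there is $V\in[0,\infty)$ such that for all $k\in\NN$,
\begin{align}
H(\rho^{\ox k}\|\sigma^{\ox k})\ge2^{-kC(\rho\|\sigma)-\sqrt{kV}-1}.
\end{align}
\end{enumerate}
\end{lemma}
\end{resultbox}

\begin{proof}
Parts (i) and (ii) follow term by term from Eqs.~\eqref{eq:Q} and~\eqref{eq:H}, using product eigenbases for (ii). Indeed, for positive numbers and $\alpha\in[0,1]$,
\begin{align}\label{eq:scalar}
\frac{\min\{a,b\}}2\le\frac{ab}{a+b}\le\min\{a,b\}\le a^\alpha b^{1-\alpha},
\qquad aa'+bb'\le(a+b)(a'+b').
\end{align}

For (iii), let $\alpha\in[0,1]$ minimize $Q_\alpha:=Q_\alpha(\rho\|\sigma)$, so that $Q_\alpha=2^{-C(\rho\|\sigma)}>0$. Draw $(x,y)\in\Omega$ with probability $a_x^\alpha b_y^{1-\alpha}|c_{xy}|^2/Q_\alpha$, and let $\mu$ and $V$ be the mean and variance of $Z:=\log(a_x/b_y)$. By Eq.~\eqref{eq:Q}, $\mu$ is the derivative of $s\mapsto\log Q_s$ at $s=\alpha$. Minimality forces $\mu\le0$ if $\alpha>0$, and $\mu\ge0$ if $\alpha<1$. Thus $\alpha\mu\le0\le(1-\alpha)\mu$, and for any $a,b>0$ with $z=\log(a/b)$,
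\begin{align}
\frac{\min\{a,b\}}{a^\alpha b^{1-\alpha}}=2^{\min\{(1-\alpha)z,\,-\alpha z\}}\ge2^{\min\{(1-\alpha)(z-k\mu),\,-\alpha(z-k\mu)\}}\ge2^{-|z-k\mu|}.
\end{align}
Apply this and the first inequality in Eq.~\eqref{eq:scalar} to the eigenvalues $a=a_{x_1}\cdots a_{x_k}$ and $b=b_{y_1}\cdots b_{y_k}$. With independent copies $Z_1,\dots,Z_k$ of $Z$, we get
\begin{align}
H(\rho^{\ox k}\|\sigma^{\ox k})\ge\frac12\,Q_\alpha^k\ \EE\,2^{-|Z_1+\dots+Z_k-k\mu|}\ge\frac12\,Q_\alpha^k\,2^{-\sqrt{kV}},
\end{align}
where the last step uses Jensen's inequality and $\EE|Z_1+\dots+Z_k-k\mu|\le\sqrt{kV}$.
\end{proof}

\section{Tests and error probability for sets of states}\label{sec:test}

In this section we construct a measurement from pairwise data and use it to estimate the optimal error.

\subsection{Combining pairwise tests}

Think of $T_{ij}$ as the event that hypothesis $i$ loses to hypothesis $j$. Classically these are indicators with $T_{ij}+T_{ji}=1$. If some hypothesis wins all its comparisons, and $K_i$ indicates that $i$ is this winner, then $K_i+\sum_{j\ne i}T_{ij}K_j=1$, because every hypothesis either is the winner or loses to it. We take these equations as the definition of the $K_i$ in the quantum case. The $T_{ij}$ need not be positive or even Hermitian.

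\begin{resultbox}
\begin{lemma}[Union bound for pairwise tests]\label{lem:combine}
Let $T_{ij}\in\sL(\cH)$, for distinct $i,j\in\{1,\dots,r\}$, satisfy $T_{ij}+T_{ji}^\dagger=I$. Then there is a POVM $\{M_i\}_{i=1}^r$ such that
\begin{align}
I-M_i\le4\sum_{j\ne i}T_{ij}T_{ij}^\dagger\qquad\text{for every }i.
\end{align}
\end{lemma}
\end{resultbox}

\begin{proof}
For $K_1,\dots,K_r\in\sL(\cH)$, put $L_i:=K_i+\sum_{j\ne i}T_{ij}K_j$ and $S:=\sum_iK_i$. Then
\begin{align}\label{eq:identity}
\sum_i\big(K_i^\dagger L_i+L_i^\dagger K_i\big)
=2\sum_iK_i^\dagger K_i+\sum_{i\ne j}K_i^\dagger(T_{ij}+T_{ji}^\dagger)K_j
=\sum_iK_i^\dagger K_i+S^\dagger S.
\end{align}
In particular, if all $L_i$ vanish then so do all $K_i$. The linear map $(K_i)_i\mapsto(L_i)_i$ on $\sL(\cH)^r$ is therefore bijective, and we choose the $K_i$ so that every $L_i$ equals $I$. Now Eq.~\eqref{eq:identity} reads
\begin{align}\label{eq:sub}
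\sum_iK_i^\dagger K_i=S^\dagger+S-S^\dagger S=I-(I-S)^\dagger(I-S)\le I.
\end{align}
Assigning the remainder to any one outcome gives a POVM with $M_i\ge K_i^\dagger K_i$.

Fix $i$ and a unit vector $\psi$, and let $p:=1-\|K_i\psi\|^2$ and $\varepsilon:=\sum_{j\ne i}\|T_{ij}^\dagger\psi\|^2$. By Eq.~\eqref{eq:sub}, $\sum_{j\ne i}\|K_j\psi\|^2\le p$. The equation $L_i=I$ and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:cs}
1=\langle\psi|K_i\psi\rangle+\sum_{j\ne i}\langle T_{ij}^\dagger\psi|K_j\psi\rangle
\le\sqrt{1-p}+\sqrt{\varepsilon p}\le1-\frac p2+\sqrt{\varepsilon p}.
\end{align}
Hence $\langle\psi|(I-M_i)|\psi\rangle\le p\le4\varepsilon$, which is the claim.
\end{proof}

\begin{remark}[Related ideas]
The passage from Eq.~\eqref{eq:identity} to Eq.~\eqref{eq:sub} is modeled on the Cayley transform, which turns an operator with positive real part into a contraction. A scalar inequality of the form~\eqref{eq:cs} also closes O'Donnell and Venkateswaran's proof of the quantum union bound~\cite{OV22}. There it is reached by iterating along a sequence of projective measurements, whereas here it is read off from one row of the linear system.
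\end{remark}

\subsection{One-shot bounds on the error probability}

\begin{resultbox}
\begin{theorem}[One-shot bounds]\label{thm:oneshot}
For arbitrary sets $\sC_1,\dots,\sC_r\subseteq\density(\cH)$,
\begin{align}\label{eq:converse}
P_{e,\min}(\{\sC_i\}_{i=1}^r)\ge\pi_{\min}\max_{i\ne j}H(\sC_i\|\sC_j).
\end{align}
If the sets are convex, then also
\begin{align}\label{eq:direct}
P_{e,\min}(\{\sC_i\}_{i=1}^r)\le4\sum_{i<j}H(\sC_i\|\sC_j).
\end{align}
\end{theorem}
\end{resultbox}

\begin{proof}
Fix states $\rho_i\in\sC_i$. Given any POVM and $i\ne j$, take $T=I-M_i$ in Eq.~\eqref{eq:ls}. Since $(I-M_i)^2\le I-M_i$ and $M_i^2\le M_i\le I-M_j$,
\begin{align}
H(\rho_i\|\rho_j)\le\tr[\rho_i(I-M_i)]+\tr[\rho_j(I-M_j)]\le\pi_{\min}^{-1}\,P_e(\{M_l\},\{\rho_l\}).
\end{align}
Taking the supremum over the states and then the infimum over POVMs proves Eq.~\eqref{eq:converse}.

In the other direction, for $i<j$ let $T_{ij}$ attain the minimum in Eq.~\eqref{eq:ls} for $(\rho_i,\rho_j)$, and set $T_{ji}:=(I-T_{ij})^\dagger$. As $\pi_i\le1$, the POVM of Lemma~\ref{lem:combine} satisfies
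\begin{align}
P_e(\{M_i\},\{\rho_i\})\le4\sum_{i<j}\Big(\tr[\rho_iT_{ij}T_{ij}^\dagger]+\tr[\rho_jT_{ji}T_{ji}^\dagger]\Big)=4\sum_{i<j}H(\rho_i\|\rho_j).
\end{align}
Thus $\sup_{\{\rho_i\}}\inf_{\{M_i\}}P_e$ is at most the right-hand side of Eq.~\eqref{eq:direct}. As in~\cite{FH25}, we finish by exchanging the two optimizations. Lemma~\ref{lem:minimax} allows this because the POVMs form a compact convex set, $\sC_1\times\dots\times\sC_r$ is convex, and $P_e$ is affine in each of its two arguments.
\end{proof}

\begin{remark}[The constant four]
This remark is not needed later. Apply Lemma~\ref{lem:combine} to binary POVMs $\{T_{ij},T_{ji}\}$ and use $T_{ij}^2\le T_{ij}$. The result is one explicit POVM such that, for all states simultaneously,
\begin{align}
P_e(\{M_i\},\{\rho_i\})\le4\sum_{i<j}\big(\pi_i\tr[\rho_iT_{ij}]+\pi_j\tr[\rho_jT_{ji}]\big).
\end{align}
Choosing optimal binary tests recovers the bound on the minimum error in \cite[Theorem~1]{LL26}. Lee and Lami show that their constant is optimal, so no smaller constant works in Lemma~\ref{lem:combine} for all $r$ and $\cH$.
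\end{remark}

\section{Quantum Chernoff bound for multiple sets of quantum states}\label{sec:main}

We now apply the one-shot bounds to sequences of sets, keeping the labels of the assumptions in~\cite{FH25}.

\begin{resultbox}
\begin{assumption}
For sequences $\sC_i=\{\sC_{i,n}\}_{n\in\NN}$ with $\sC_{i,n}\subseteq\density(\cH^{\ox n})$, $i=1,\dots,r$, consider the following conditions.
\begin{itemize}[leftmargin=3em]
\item[(C1)] Every $\sC_{i,n}$ is convex.
\item[(C2)] If $\rho\in\sC_{i,m}$ and $\rho'\in\sC_{i,n}$, then $\rho\ox\rho'\in\sC_{i,m+n}$.
\item[(C3)] For all $i\ne j$, some $\rho\in\sC_{i,1}$ and $\sigma\in\sC_{j,1}$ are nonorthogonal.
\end{itemize}
\end{assumption}
\end{resultbox}

In~\cite{FH25}, (C3) is phrased as finiteness of the Petz R\'enyi divergences of order $\alpha\in(0,1)$ between $\sC_{i,1}$ and $\sC_{j,1}$. By Eq.~\eqref{eq:Q} this is the same condition.

\begin{remark}[Existence of the regularization]\label{rem:fekete}
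Since $Q_\alpha$ is multiplicative, we have $C(\rho\ox\rho'\|\sigma\ox\sigma')\le C(\rho\|\sigma)+C(\rho'\|\sigma')$. Under (C2) and (C3), the nonnegative sequence $C(\sC_{i,n}\|\sC_{j,n})$ is therefore subadditive and finite. Fekete's lemma, which says that $s_n/n\to\inf_ms_m/m$ for every real subadditive sequence, shows that $C^\infty(\sC_i\|\sC_j)$ exists and equals $\inf_m\frac1mC(\sC_{i,m}\|\sC_{j,m})$.
\end{remark}

\begin{resultbox}
\begin{theorem}[Generalized quantum Chernoff bound~\cite{FH25}]\label{thm:main}
Let $\cH$ be finite-dimensional, let $r\ge2$, and fix positive priors. Let $\sC_1,\dots,\sC_r$ be sequences of sets $\sC_{i,n}\subseteq\density(\cH^{\ox n})$, and write $P_n:=P_{e,\min}(\{\sC_{i,n}\}_{i=1}^r)$.
\begin{itemize}
\item (Lower bound:) Under (C1),
\begin{align}\label{eq:lower}
\liminf_{n\to\infty}-\frac1n\log P_n\ge\min_{i\ne j}\underline C^\infty(\sC_i\|\sC_j).
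\end{align}
\item (Upper bound:) Under (C2) and (C3),
\begin{align}\label{eq:upper}
\limsup_{n\to\infty}-\frac1n\log P_n\le\min_{i\ne j}C^\infty(\sC_i\|\sC_j).
\end{align}
\end{itemize}
Under all three conditions, $-\frac1n\log P_n$ therefore converges to $\min_{i\ne j}C^\infty(\sC_i\|\sC_j)$.
\end{theorem}
\end{resultbox}

\begin{remark}[Generality]
The sets need not be closed or permutation invariant, and the states need not have full rank. Positivity of the priors is implicit in~\cite{FH25}. It is used only for the upper bound, where it cannot be dropped: if $r=2$ and $\pi_2=0$, then $P_n=0$.
\end{remark}

\subsection{Proof of lower bound}

By (C1), Eq.~\eqref{eq:direct} and Lemma~\ref{lem:HC}(i), for every $n$,
\begin{align}\label{eq:finite}
P_n\le2r(r-1)\,2^{-\min_{i\ne j}C(\sC_{i,n}\|\sC_{j,n})}.
\end{align}
Apply $-\frac1n\log$ to both sides. Since a limit inferior commutes with a minimum over finitely many sequences, Eq.~\eqref{eq:lower} follows.\qed

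\subsection{Proof of upper bound}

We use the padded product states of~\cite{FH25}. Fix $i\ne j$. By (C3) there are $\rho'\in\sC_{i,1}$ and $\sigma'\in\sC_{j,1}$ with $h:=H(\rho'\|\sigma')>0$. Fix also $m\in\NN$ and states $\rho\in\sC_{i,m}$, $\sigma\in\sC_{j,m}$ with $C(\rho\|\sigma)<\infty$. For $n\ge m$, write $n=km+\ell$ with $0\le\ell<m$. Then
\begin{align}
P_n\ge\pi_{\min}\,H\big(\rho^{\ox k}\ox(\rho')^{\ox\ell}\,\big\|\,\sigma^{\ox k}\ox(\sigma')^{\ox\ell}\big)
\ge\pi_{\min}\,h^\ell\,2^{-kC(\rho\|\sigma)-\sqrt{kV}-1},
\end{align}
where the first inequality uses (C2) and Eq.~\eqref{eq:converse}, and the second uses Lemma~\ref{lem:HC}(ii) and~(iii). As $\ell$ is bounded and $k/n\to1/m$,
\begin{align}
\limsup_{n\to\infty}-\frac1n\log P_n\le\frac1mC(\rho\|\sigma).
\end{align}
This also holds trivially if $C(\rho\|\sigma)=\infty$. By Remark~\ref{rem:fekete}, the infimum of the right-hand side over $\rho$, $\sigma$ and $m$ is $C^\infty(\sC_i\|\sC_j)$. Minimizing over $i\ne j$ gives Eq.~\eqref{eq:upper}.\qed

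\section{Discussion}\label{sec:discussion}

The proof follows the classical plan: compare the hypotheses in pairs, combine the comparisons by a union bound, and obtain the converse by a change of measure. Lemma~\ref{lem:combine} makes the combination possible at the price of a factor four. Because it accepts non-Hermitian comparisons, each pair can be optimized one matrix entry at a time, and the binary quantum Chernoff bound comes out as a special case. For convex sets, the resulting estimate~\eqref{eq:finite} holds at every $n$ with a prefactor that depends only on $r$.

We have treated only the Chernoff theorems of~\cite{FH25}, and not their results on exactly optimal binary tests or on resource theories. Our argument also gives no guarantee for the pretty good measurement, which is a main point of~\cite{LL26}. A question left open is the cost of implementing the measurement of Lemma~\ref{lem:combine} when circuits for the pairwise tests are given.

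\end{document}
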